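# Stable Convergence to the Global Optimum in Cross-Domain Lifelong Policy Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain lifelong reinforcement learning represents each policy through a shared repository, a domain projection, and a sparse code. The known guarantees say that the learned factors stabilize and approach stationary points. This leaves open whether anything useful is learned, because the all-zero model is always a strict local minimizer.

We give a learner for the same model that moves by $O(1/t)$ in round $t$ and converges almost surely to a *global* minimizer. For fixed regularization weights it runs in polynomial time, and its error bounds do not depend on any dimension. It needs neither incoherence nor unique sparse codes. Allowing steps of size $O(t^{a-1})$, $0<a\le 1/2$, gives excess loss $O(t^{-a})$ on a single domain, and steps of size $O(1/t)$ give $O(1/\log t)$. We prove that no learner achieves a better exponent anywhere on this trade-off.

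## 1 Introduction

Experience is costly in reinforcement learning (RL), so an agent that meets many control problems should reuse what it has learned. Reuse is hardest when the problems have different state and action spaces. Bou Ammar *et al.* [2015] handle this case by writing the policy parameters of a task from domain $g$ as $\Psi_gLs$. The repository $L$ is shared by all domains, the projection $\Psi_g$ adapts it to one domain, and the sparse code $s$ belongs to the task.

Their Propositions 1–5 state that $\Psi_g$ changes by $O(1/n_g)$ after $n_g$ tasks, that $L$ changes by $O(\sum_g1/n_g)$, that the losses converge, and that $\Psi_g$ approaches the stationary set. They give no rate for the loss and no comparison with the best model. Near the origin every optimal code vanishes, so the origin is a strict local minimizer. A learner that outputs zero forever therefore satisfies all five conclusions.

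We strengthen these guarantees by keeping the model and changing the learner. Specifically: (1) the factors converge to a single global minimizer while remaining $O(1/t)$-stable; (2) the excess loss obeys finite-time bounds whose constants depend only on the regularization weights; (3) the computation is polynomial for fixed weights; and (4) the resulting trade-off between stability and accuracy is optimal up to logarithmic factors.

The main step is a fully polynomial additive approximation scheme for the nonconvex objective on arbitrary data. It rests on the fact that, near a global minimizer, the sparse codes must be stable on average over tasks.

## 2 Background on Policy Gradient RL

For nonnegative returns, many policy gradient methods improve a policy $\pi_\theta$, $\theta\in\mathbb R^p$, by maximizing a lower bound on the logarithm of its expected return. This amounts to minimizing
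$$-\mathbb E\Big[\mathfrak R\sum_i\log\pi_\theta(\mathbf a_i\mid\mathbf x_i)\Big],$$
where the trajectory $(\mathbf x_i,\mathbf a_i)_i$ and its return $\mathfrak R$ come from a fixed sampling policy. This loss is convex for linear softmax policies and for linear Gaussian policies of fixed variance. Bou Ammar *et al.* [2015] analyze its quadratic approximation $(\theta-\alpha)^\top\Gamma(\theta-\alpha)$.

We identify a task with any loss $f$ satisfying:

**(A)** $f:\mathbb R^p\to[0,\infty)$ is convex, $\nabla f$ is $2$-Lipschitz, and $f(0)\le1$.

Other uniform bounds reduce to (A) by rescaling. Thus (A) covers bounded pairs $(\alpha,\Gamma)$ with $\Gamma\succeq0$ possibly singular, as well as smooth losses that have not been approximated. Since $f(\theta-\nabla f(\theta)/2)\ge0$, it implies
$$\|\nabla f\|^2\le4f.\tag{1}$$
All unmarked norms are Euclidean or Frobenius. As in the original analysis, our guarantees concern these losses and not the true return.

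## 3 Related Work on Guarantees for Shared Dictionaries

The analysis of Bou Ammar *et al.* [2015] follows those of online dictionary learning [Mairal *et al.*, 2010] and ELLA [Ruvolo & Eaton, 2013], which assume bounded i.i.d. data and unique Lasso solutions. Mendez *et al.* [2020] treat a related policy learner. Lyu [2022] allows dependent data and multi-convex surrogates. He bounds the first-order optimality gap of the expected loss by $\tilde O(n^{-1/4})$, or by $\tilde O(n^{-1/2})$ under a further assumption. None of these results gives global optimality.

Bounds relative to the best dictionary are known for an exact empirical minimizer [Maurer *et al.*, 2013] and for exponential weights [Alquier *et al.*, 2017]. They come with neither a polynomial-time algorithm nor a stability guarantee. Efficient recovery is possible under generative assumptions [Barak *et al.*, 2015; Ding *et al.*, 2026].

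On arbitrary data, dictionary learning with an $\ell_0$ objective is NP-hard [Tillmann, 2015]. Bhaskara & Tai [2019] obtain additive error $\epsilon$ by enlarging the dictionary by a factor polynomial in $1/\epsilon$. Ban *et al.* [2019] and Dexter *et al.* [2023] give relative-error schemes for related factorizations that are polynomial for fixed accuracy. Our scheme has additive error, keeps the dictionary size, and is polynomial in $1/\epsilon$. We know of no earlier such scheme for the Lasso dictionary objective.

We borrow several ideas. Guessing the labels of a small sample is familiar from clustering [Inaba *et al.*, 1994], and our gradient estimate uses a control variate as in Johnson & Zhang [2013]. Regularization can give dimension-free learning where uniform convergence fails [Shalev-Shwartz *et al.*, 2009]. To exploit this in a nonconvex problem, we symmetrize over a data-dependent class, as do Foster *et al.* [2019]. Chakraborty *et al.* [2026] study accuracy under a different notion of stability, namely sensitivity to changing one observation.

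## 4 Problem Definition

One task arrives per round. The sequence of domains is arbitrary but fixed in advance, and domains are numbered by first appearance. Tasks are independent, and those of domain $g$ have an unknown law $P_g$ on losses over $\mathbb R^{p_g}$ satisfying (A). After $t$ rounds, $G_t$ domains have appeared. Let $n_g(t)$ be the number of tasks seen from domain $g$, or $1$ if there are none.

Fix $\mu_1,\mu_2,\mu_3>0$. For $\Psi\in\mathbb R^{p_g\times d}$ and $L\in\mathbb R^{d\times k}$, define
$$\ell_f(\Psi,L)=\min_s\{f(\Psi Ls)+\mu_1\|s\|_1\}\in[0,1],\tag{2}$$
$$h_g(\Psi,L)=\mathbb E_{f\sim P_g}\ell_f(\Psi,L)+\mu_2\|\Psi\|^2+\mu_3\|L\|^2.$$
Put $\phi_g(L)=\min_\Psi h_g(\Psi,L)$, and let $e_g=h_g-\phi_g$ be the excess loss of a projection. The repository loss $J$ and the sampling error $\eta_t$ depend on the setting.

- **Finite setting.** There are $G$ arbitrary domains, with $G$ unknown. Then
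$$J=\frac1G\sum_{g\le G}\phi_g,\qquad \eta_t=\frac1G\sum_{g\le G}n_g(t)^{-1/2}.$$
- **Growing setting.** The pairs $(p_g,P_g)$ are i.i.d. and $G_t\to\infty$. Tasks are independent given these pairs. Then
$$J=\mathbb E\phi_1,\qquad \eta_t=G_t^{-1/2}+\frac1{G_t}\sum_{g\le G_t}n_g(t)^{-1/2}.$$

A model $W=(L,\Psi_1,\Psi_2,\dots)$ is globally optimal if $L$ minimizes $J$ and every $e_g(\Psi_g,L)$ is zero.

Hats denote empirical versions, with $\hat J=G_t^{-1}\sum_{g\le G_t}\hat\phi_g$. For $G$ domains, $\sum_g\hat h_g$ is Equation 5 of Bou Ammar *et al.* [2015] with repository weight $G\mu_3$. Our bounds are uniform in $G$ when the per-domain weight $\mu_3$ is held fixed.

We use real arithmetic and count *oracle calls*. A call evaluates $f$ and $\nabla f$, or returns the minimum-norm solution of the convex problem (2). For quadratic tasks the latter is one Lasso solve.

Throughout, $C$ and $c$ are positive constants that depend only on $\mu_1,\mu_2,\mu_3$. They may change from line to line.

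## 5 Globally Convergent Cross-Domain Lifelong RL

The learner occasionally computes a nearly optimal target, and then moves to it slowly, starting at a random time.

### 5.1 Reducing the Cross-Domain Objective

Let $K=\lceil4/(\mu_1^2\mu_2\mu_3)\rceil$.

**Lemma 1.** *Every minimizer of $h_g(\cdot,L)$ has $\mu_2\|\Psi\|^2\le1$. The infimum of $J$ is unchanged if $L$ must satisfy $\mu_3\|L\|^2\le1$ and vanish outside its first $K$ rows and columns. The same holds for $\hat h_g$ and $\hat J$.*

*Proof.* Both norm bounds follow by comparison with zero. Assume them. An optimal code has $f(\Psi Ls)\le1$. If $s_j\ne0$, optimality and (1) give
$$\mu_1=|\langle\Psi L_j,\nabla f(\Psi Ls)\rangle|\le2\|L_j\|/\sqrt{\mu_2},$$
where $L_j$ is column $j$. At most $K$ columns are this long, and setting the others to zero increases no $\phi_g$. Now permute the columns and replace $(\Psi_g,L)$ by $(\Psi_gO^\top,OL)$ for a suitable orthogonal $O$. □

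For such $L$, only the first $K$ columns of $\Psi$ affect (2). We therefore assume $d,k\le K$ in Sections 5 and 6, and pad the output with zeros. Set
$$R=\mu_2^{-1/2},\quad\rho=\frac1{\mu_1\sqrt{\mu_3}},\quad\Lambda=2\rho^2+2\mu_2,\quad\beta=\frac{2\mu_2}{\Lambda}.$$
Let $\mathcal B=\{\Psi:\|\Psi\|\le R\}$, $\mathcal L=\{L:\mu_3\|L\|^2\le1\}$ and $U=\{u\in\mathbb R^d:\|u\|\le\rho\}$.

For $L\in\mathcal L$, define $N(u)=\mu_1\inf\{\|s\|_1:Ls=u\}\in[0,\infty]$. This function is convex and positively homogeneous, and
$$N(u)\ge\|u\|/\rho,\qquad \ell_f(\Psi,L)=\min_u\{f(\Psi u)+N(u)\}.\tag{3}$$
The *feature* of $f$ at $\Psi$ is the minimizer $u=Ls$ supplied by the oracle. It lies in $U$ because $N(u)\le1$. Write
$$v_f(\Psi,u)=\nabla f(\Psi u)u^\top,\qquad y_f(\Psi,u)=\Psi^\top\nabla f(\Psi u).$$

We have $\|\nabla f(\theta)\|\le2+2\|\theta\|$, and optimal codes satisfy $\|s\|_1\le1/\mu_1$. Hence there is $C_0\le C$ such that $v_f,y_f$ on $\mathcal B\times U$, and $\ell_f,h_g,\hat h_g$ on $\mathcal B\times\mathcal L$, are $C_0$-Lipschitz in each argument. So are $\phi_g$, $J$ and their empirical versions on $\mathcal L$.

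### 5.2 Online Solution to the Reduced Objective

**Measuring Code Sensitivity**

Fix $L\in\mathcal L$ and drop it from the notation. Let $\kappa=d\rho(C_0+1)$ and $\kappa'=1+2(dR\rho\kappa)^2+3\kappa C_0\rho$. With $E$ ranging over the $d^2$ matrix units of $\mathbb R^{d\times d}$, define
$$\omega_f(\Psi,\delta)=\kappa'\delta+\frac1\delta\sum_E\big[2\ell_f(\Psi)-\ell_f(\Psi+\kappa\delta\Psi E)-\ell_f(\Psi-\kappa\delta\Psi E)\big].$$
Proposition 1 shows that this number is positive and bounds the change of the feature under every perturbation of size $\delta$.

**Searching for a Projection**

The procedure SEARCH takes $L$, tasks $f_1,\dots,f_n$ of one domain, and $\epsilon\in(0,1/2]$. It uses a constant $m\ge2$ fixed in Proposition 2. Start from $\Psi=0$ and $\delta=R$. While $\delta\ge\delta_\epsilon:=\frac4\beta\sqrt{2\epsilon/\Lambda}$, repeat:

1. Compute the features $u_i$ at $\Psi$, the numbers $\omega_i=\omega_{f_i}(\Psi,\delta)$, and their mean $\bar\omega$.
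2. Independently draw indices $i_1,\dots,i_m$ with probabilities proportional to $\omega_i$, and uniform points $x_1,\dots,x_m$ of the unit ball of $\mathbb R^d$. Let $z_r$ be the projection of $u_{i_r}+\omega_{i_r}x_r$ onto $U$.
3. With $v_i(u)=v_{f_i}(\Psi,u)$, form
$$V=2\mu_2\Psi+\frac1n\sum_{i=1}^nv_i(u_i)+\frac1m\sum_{r=1}^m\frac{\bar\omega}{\omega_{i_r}}\big[v_{i_r}(z_r)-v_{i_r}(u_{i_r})\big].$$
4. Replace $\Psi$ by the projection of $\Psi-V/\Lambda$ onto $\mathcal B$, and $\delta$ by $(1-\beta/2)\delta$.

Return $\Psi$.

**Choosing a Target**

The procedure REFIT$(\epsilon)$ at round $t$ uses an $\epsilon/(4C_0)$-net $\mathcal N\subset\mathcal L$ of size at most $\epsilon^{-C}$, and the constants $C_1,C_2$ of Proposition 2. For each $L\in\mathcal N$ and $g\le G_t$, it runs SEARCH independently
$$\big\lceil\epsilon^{-C_2}\log(G_t|\mathcal N|/\epsilon)\big\rceil$$
times and collects the outputs in a list $\mathcal C_g(L)$.

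Let $\tilde\phi_g(L)$ be the least value of $\hat h_g(\cdot,L)$ on this list, and let $\tilde J$ be its average over $g$. A tuple with $L\in\mathcal N$ and $\Psi_g\in\mathcal C_g(L)$ is *admissible* if, for all $g\le G_t$,
$$\tilde J(L)\le\min_{\mathcal N}\tilde J+(C_1+1)\epsilon,\qquad \hat h_g(\Psi_g,L)\le\tilde\phi_g(L)+(C_1+1)\epsilon.\tag{4}$$
REFIT returns an admissible tuple maximizing
$$\langle\xi_0,L\rangle+G_t^{-2}\sum_{g\le G_t}\langle\xi_g,\Psi_g\rangle.\tag{5}$$
The $\xi_g$ are independent uniform points of the corresponding unit balls, drawn once and reused. Given $L$, the maximization separates over $g$. Unseen domains receive $\Psi_g=0$.

**Learning the Policy**

Choose $a\in[0,1/2]$. Define a clock by $\tau(t)=t^a$ if $a>0$, and $\tau(t)=\log_2t$ if $a=0$. Put $W^0=0$. For $j\ge1$, let $T_j$ be the first round with $\tau(T_j)\ge2^j$. At that round, compute $W^j=\text{REFIT}(2^{-j})$ and draw $\zeta_j$ uniformly from $[2^j,2^{j+1}-1]$. The model at round $t$ is
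$$W_t=\sum_{j\ge1}\min\{1,(\tau(t)-\zeta_j)_+\}\,(W^j-W^{j-1}).\tag{6}$$
It uses only targets already computed, and is stored as two targets and one scalar. A task from domain $g$ receives the policy parameters $\Psi_{g,t}L_ts$, where $s$ solves (2).

## 6 Theoretical Guarantees

Let $t^-$ be the first round with $\tau(t^-)\ge\tau(t)/4$.

**Theorem 1.** *In both settings, the learner (6) has the following properties for $t\ge2$.*

1. *(Stability) On every run,*
$$\|L_t-L_{t-1}\|+\sup_g\|\Psi_{g,t}-\Psi_{g,t-1}\|\le Ct^{a-1}.$$
2. *(Global error) For every $g$,*
$$\mathbb EJ(L_t)-\min J\le C\Big(\frac1{\tau(t)}+\max_{t^-\le r\le t}\eta_r\Big),\qquad \mathbb Ee_g(\Psi_{g,t},L_t)\le C\Big(\frac1{\tau(t)}+n_g(t^-)^{-1/2}\Big).$$
3. *(Convergence) Suppose $\eta_t=O(1/(\tau(t)\log^2t))$. Then $L_t$ converges almost surely to a global minimizer $L^*$ of $J$. In the finite setting, $W_t$ converges almost surely to a globally optimal model. The expected loss of domain $g$, its empirical loss, and its surrogate loss with codes frozen on arrival then all tend to $\phi_g(L^*)$.*
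4. *(Cost) The refits up to round $t$ use at most $\tau(t)^Ct\log(2t)$ oracle calls, with $O(\max_{g\le G_t}p_g)$ further operations per call.*

For one domain, the total expected excess loss is at most $C/\tau(t)$. For $G$ domains visited in rotation, $a=1/2$ gives $C\sqrt{G/t}$.

The choice $a=0$ gives $O(1/t)$ stability and polylogarithmically many oracle calls per task on average. In the finite setting, part 3 then needs only $n_g(t)=\Omega(\log^6t)$ for each $g$. Part 3 does not cover $a=1/2$.

We first treat one domain and drop the index $g$. Lemma 2 and Proposition 1 hold for every law and every fixed $L\in\mathcal L$, so they also apply to empirical losses.

Given $\Psi^\circ$ with features $u_f^\circ$, define the *surrogate at $\Psi^\circ$* by
$$Q(\Psi)=\mathbb E_f[f(\Psi u_f^\circ)+N(u_f^\circ)]+\mu_2\|\Psi\|^2+\mu_3\|L\|^2.$$
It satisfies $Q\ge h$, with equality at $\Psi^\circ$. It is $2\mu_2$-strongly convex and has a $\Lambda$-Lipschitz gradient. Recall that a gradient step of length $1/\Lambda$ on a $\lambda$-strongly convex function with $\Lambda$-Lipschitz gradient is a $(1-\lambda/\Lambda)$-Lipschitz map.

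**Lemma 2.** *Let $\Psi^+$ minimize $Q$. For all $\Psi$:*

1. $\|\nabla Q(\Psi^\circ)\|^2\le2\Lambda e(\Psi^\circ)$;
2. $e(\Psi)\le2e(\Psi^\circ)+\Lambda\|\Psi-\Psi^\circ\|^2$;
3. $e(\Psi^+)+\mu_2\|\Psi^+-\Psi^\circ\|^2\le e(\Psi^\circ)$.

*Proof.* A gradient step from $\Psi^\circ$ lowers $Q$ by at least $\|\nabla Q(\Psi^\circ)\|^2/(2\Lambda)$, and $Q\ge\phi$. This gives part 1. Smoothness and Young's inequality give
$$Q(\Psi)\le Q(\Psi^\circ)+\|\nabla Q(\Psi^\circ)\|^2/(2\Lambda)+\Lambda\|\Psi-\Psi^\circ\|^2,$$
and hence part 2. Part 3 follows from $Q(\Psi^\circ)\ge Q(\Psi^+)+\mu_2\|\Psi^+-\Psi^\circ\|^2$. □

The feature of a single task may jump as $\Psi$ varies. The next result controls the average jump near a minimizer.

**Proposition 1.** *Let $\Psi,\Psi'\in\mathcal B$ and $\delta>0$ satisfy $\|\Psi-\Psi'\|\le\delta$. Let $u,u'$ be the features of $f$ at $\Psi,\Psi'$. Then*
$$\|u-u'\|+\delta\le\omega_f(\Psi,\delta),\qquad \mathbb E_f\,\omega_f(\Psi,\delta)\le C\big(\delta+e(\Psi)/\delta\big).$$

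*Proof.* Put $D=\|u-u'\|\le2\rho$, $y=y_f(\Psi,u)$, $y'=y_f(\Psi',u')$ and $\tilde y=y_f(\Psi,u')$. Then $\|\tilde y-y'\|\le C_0\delta$.

*Step 1: a change of feature changes the matrix $yu^\top$.* By optimality in (3), $u$ minimizes $N+\langle y,\cdot\rangle$ and $u'$ minimizes $N+\langle y',\cdot\rangle$. Both minima are zero by homogeneity. Hence
$$b=N(u)+\langle y',u\rangle\ge0,\qquad b'=N(u')+\langle y,u'\rangle\ge0.$$
Convexity of $f$ gives $\langle y-\tilde y,u-u'\rangle\ge0$, so
$$b+b'=-\langle y-y',u-u'\rangle\le C_0\delta D.$$
For $M=yu^\top-y'u'^\top$, direct calculation gives
$$M^\top u=N(u)(u'-u)-bu',\qquad M^\top u'=N(u')(u'-u)+b'u.$$
Use the identity for the longer of $u,u'$, apply (3), and divide by its length. This yields $D/\rho\le\|M\|+C_0\delta D$, which also holds if $u=u'=0$. Therefore $\tilde M=yu^\top-\tilde yu'^\top$ satisfies
$$\|\tilde M\|\ge D/\rho-3C_0\rho\delta.\tag{7}$$

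*Step 2: second differences detect this change.* Let $q(x)=f(\Psi x)+N(x)$, so that $q(u)=\ell_f(\Psi)$. Since $\tilde y-y'\in\partial q(u')$, we have $q(u')\le q(u)+C_0\delta D$. For $x\in U$ and $A\in\mathbb R^{d\times d}$, smoothness gives
$$\ell_f(\Psi+\Psi A)\le q(x)+\langle A,y_f(\Psi,x)x^\top\rangle+R^2\rho^2\|A\|^2.\tag{8}$$
Consider the even function
$$S(A)=2\ell_f(\Psi)-\ell_f(\Psi+\Psi A)-\ell_f(\Psi-\Psi A)+2R^2\rho^2\|A\|^2.$$
Taking $x=u$ in (8) for both $A$ and $-A$ shows that $S\ge0$. Taking $x=u'$ for $A$ and $x=u$ for $-A$ shows that $S(A)\ge\langle A,\tilde M\rangle-C_0\delta D$.

Some entry of $\tilde M$ has modulus at least $\|\tilde M\|/d$. By (7) and the choice of $\kappa$,
$$\sum_ES(\kappa\delta E)\ge\kappa\delta\|\tilde M\|/d-C_0\delta D\ge\delta D-3\kappa C_0\rho\delta^2.$$
The choice of $\kappa'$ now gives the first claim.

*Step 3: near-optimality bounds the average.* For $X=\kappa\delta\Psi E$ we have $h(\Psi\pm X)\ge\phi$. Hence
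$$\mathbb E_f[2\ell_f(\Psi)-\ell_f(\Psi+X)-\ell_f(\Psi-X)]\le2e(\Psi)+2\mu_2\|X\|^2\le2e(\Psi)+2\kappa^2\delta^2.$$
Summing over $E$ proves the second claim. □

It follows that SEARCH can imitate gradient descent on the surrogate at an unknown minimizer, with constant success probability per step.

**Proposition 2.** *There are constants $m,C_1,C_2$, depending only on the weights, with the following property. Fix any tasks, any $L\in\mathcal L$, and any $\Psi^\circ\in\mathcal B$ with $\hat e(\Psi^\circ)\le\epsilon$. With probability at least $\epsilon^{C_2}$, the output of SEARCH satisfies*
$$\|\Psi-\Psi^\circ\|\le\delta_\epsilon,\qquad \hat e(\Psi)\le C_1\epsilon.$$

*Proof.* Let $Q$ be the empirical surrogate at $\Psi^\circ$, with features $u_i^\circ$. The invariant $\|\Psi-\Psi^\circ\|\le\delta$ holds initially. Suppose it holds at the start of an iteration. Since $\delta\ge\delta_\epsilon$, Lemma 2 gives $\hat e(\Psi)\le2\Lambda\delta^2$. Proposition 1 then gives
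$$\|u_i^\circ-u_i\|\le\omega_i,\qquad\bar\omega\le C\delta,$$
with $C$ independent of $m$.

Let $V^\circ$ be $V$ with each $z_r$ replaced by $u^\circ_{i_r}$. Its mean is $\nabla Q(\Psi)$. Its random part is an average of $m$ independent terms of norm at most $C_0\bar\omega$. By Markov's inequality, with probability at least $1/2$,
$$\|V^\circ-\nabla Q(\Psi)\|\le C_0\bar\omega\sqrt{2/m}.$$

Condition on the indices. The point $(u^\circ_{i_r}-u_{i_r})/\omega_{i_r}$ lies in the unit ball. The part of that ball within $\sqrt{2/m}$ of this point contains a ball of radius $(2m)^{-1/2}$. So, with probability at least $(2m)^{-dm/2}$, all $r$ satisfy $\|z_r-u^\circ_{i_r}\|\le\omega_{i_r}\sqrt{2/m}$. In that case $\|V-V^\circ\|\le C_0\bar\omega\sqrt{2/m}$.

Choose $m$ so large that the two events together imply $\|V-\nabla Q(\Psi)\|\le\beta\Lambda\delta/4$. The exact gradient step on $Q$ is $(1-\beta)$-Lipschitz. By Lemma 2 it moves $\Psi^\circ$ by at most $\sqrt{2\epsilon/\Lambda}\le\beta\delta/4$. The next iterate is therefore within
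$$(1-\beta)\delta+\beta\delta/4+\beta\delta/4=(1-\beta/2)\delta$$
of $\Psi^\circ$.

Each iteration thus preserves the invariant with conditional probability at least $\frac12(2m)^{-Km/2}$. There are at most $C\log(1/\epsilon)$ iterations, which gives the stated probability. On success, Lemma 2 bounds $\hat e(\Psi)$ by $C_1\epsilon$ with $C_1=2+32/\beta^2$. □

We next pass from empirical to expected losses. Write $\mathsf w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle\gamma,x\rangle$, with $\gamma$ standard Gaussian. Since $d,k\le K$, both $\mathsf w(U)$ and $\mathsf w(\mathcal L)$ are at most $C$.

We use the Sudakov–Fernique inequality [Vershynin, 2018, Theorem 7.2.11]: if centered Gaussian processes satisfy $\mathbb E(X_x-X_{x'})^2\le\mathbb E(Y_x-Y_{x'})^2$ for all $x,x'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. For $\lambda$-Lipschitz functions $F_i:\mathcal X\to[-1,1]$ and independent uniform signs $\sigma_i$, it implies
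$$\mathbb E\sup_{\mathcal X}\Big|\frac1n\sum_{i=1}^n\sigma_iF_i\Big|\le\frac{2+4\lambda\mathsf w(\mathcal X)}{\sqrt n}.\tag{9}$$
Indeed, by Jensen's inequality, replacing signs with Gaussians costs a factor at most $2$. The resulting process obeys $\sup|X|\le|X_{x_0}|+\sup X+\sup(-X)$, and we compare it with $\lambda n^{-1/2}\langle\gamma,x\rangle$.

The width of $\mathcal B$ grows with $p$, so we work with a smaller set. Let $\mathcal K_\mu(P)$ consist of those $\Psi\in\mathcal B$ for which
$$\mathbb E\,v_f(\Psi,u)+2\mu\Psi=0$$
for some $U$-valued $u$ jointly distributed with $f\sim P$. This set contains $0$.

**Proposition 3.** *For every law $P$ and every $\mu\in[\mu_2/2,\mu_2]$, we have $\mathsf w(\mathcal K_\mu(P))\le C$.*

*Proof.* Write $\mathcal K=\mathcal K_\mu(P)$ and $\vartheta=1-\beta/2$, and let
$$\Phi_f(\Psi,u)=\Psi-(v_f(\Psi,u)+2\mu\Psi)/\Lambda.$$
This gradient step is $\vartheta$-Lipschitz in $\Psi$ and $C$-Lipschitz in $u$. By convexity of the square,
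$$\|\Phi_f(\Psi,u)-\Phi_f(\Psi',u')\|^2\le\vartheta\|\Psi-\Psi'\|^2+\frac{C^2}{1-\vartheta}\|u-u'\|^2.$$
Sudakov–Fernique gives $\mathsf w(\Phi_f(\mathcal K\times U))\le\sqrt\vartheta\,\mathsf w(\mathcal K)+C$.

Each $\Psi\in\mathcal K$ equals $\mathbb E\Phi_f(\Psi,u)$ for some $u$. Hence, for every $\gamma$,
$$\sup_{\mathcal K}\langle\gamma,\Psi\rangle\le\mathbb E_f\sup_{\mathcal K\times U}\langle\gamma,\Phi_f\rangle.$$
Averaging over $\gamma$ yields $\mathsf w(\mathcal K)\le\sqrt\vartheta\,\mathsf w(\mathcal K)+C$. The width is finite, so the claim follows. □

**Proposition 4.** *For $n$ i.i.d. tasks there is a random variable $Z$ with $\mathbb EZ\le C/\sqrt n$ such that, for all $(\Psi,L)\in\mathcal B\times\mathcal L$,*
$$|\hat\phi(L)-\phi(L)|\le Z,\qquad e(\Psi,L)\le C\hat e(\Psi,L)+4Z.$$
*Moreover, $e(\Psi,L)=0$ implies $\hat e(\Psi,L)\le2Z$.*

*Proof.* Let $\hat P$ be the empirical law, let $\mathcal K_0=\mathcal K_{\mu_2}(P)\cup\mathcal K_{\mu_2}(\hat P)$, and put $Z=\sup_{\mathcal K_0\times\mathcal L}|\hat h-h|$.

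Draw an independent sample $f'_1,\dots,f'_n$, and let $\tilde P$ be the empirical law of all $2n$ tasks. Assigning $u=0$ to the new tasks shows that $\mathcal K_{\mu_2}(\hat P)\subset\mathcal K_{\mu_2/2}(\tilde P)$. Thus $\mathcal K_0$ is contained in
$$\mathcal K_1=\mathcal K_{\mu_2}(P)\cup\mathcal K_{\mu_2/2}(\tilde P),$$
which is unchanged by swapping any $f_i$ with $f_i'$. Jensen's inequality and random swaps give
$$\mathbb EZ\le\mathbb E\sup_{\mathcal K_1\times\mathcal L}\Big|\frac1n\sum_i\sigma_i(\ell_{f_i}-\ell_{f_i'})\Big|.$$
Both parts of $\mathcal K_1$ contain $0$, so its width is at most the sum of their widths. Proposition 3 and (9) give $\mathbb EZ\le C/\sqrt n$.

By Lemmas 1 and 2, all minimizers of $h(\cdot,L)$ and $\hat h(\cdot,L)$ lie in $\mathcal K_0$. This proves the first and last claims.

For the remaining claim, let $\Psi^+$ minimize the empirical surrogate at $\Psi$. Comparison with zero shows that $\Psi^+\in\mathcal B$, so $\Psi^+\in\mathcal K_0$ and $e(\Psi^+)\le\hat e(\Psi^+)+2Z$. Apply Lemma 2, part 2 for $P$ and part 3 for $\hat P$:
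$$e(\Psi)\le2e(\Psi^+)+\Lambda\|\Psi-\Psi^+\|^2\le(2+\Lambda/\mu_2)\hat e(\Psi)+4Z.\qquad\square$$

We now turn to multiple domains. Write $Z_g$ for the variable of Proposition 4 in domain $g$, and put $Z_0=\sup_{\mathcal L}|\hat J-J|$. Part 1 below is the approximation scheme announced in Section 1.

**Proposition 5.** *Run REFIT$(\epsilon)$ at round $t$. It uses at most $\epsilon^{-C}t\log(2t)$ oracle calls, and its output satisfies:*

1. *For arbitrary tasks obeying (A), with probability at least $1-\epsilon$,*
$$\hat J(L)-\min\hat J\le C\epsilon,\qquad\max_{g\le G_t}\hat e_g(\Psi_g,L)\le C\epsilon.$$
2. *In both settings, $\mathbb EZ_0\le C\eta_t$, and*
$$\mathbb EJ(L)-\min J\le C(\epsilon+\eta_t),\qquad\mathbb Ee_g(\Psi_g,L)\le C(\epsilon+n_g(t)^{-1/2}).$$

*Proof.* One SEARCH on $n$ tasks uses at most $Cn\log(1/\epsilon)$ calls, which gives the cost.

Apply Proposition 2 to a minimizer of $\hat h_g(\cdot,L)$. All runs for the pair $(g,L)$ fail with probability at most $\epsilon/(G_t|\mathcal N|)$. Hence, with probability at least $1-\epsilon$,
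$$\hat\phi_g\le\tilde\phi_g\le\hat\phi_g+C_1\epsilon\quad\text{on }\mathcal N,\text{ for all }g\le G_t.\tag{10}$$
Together with (4) and $\min_{\mathcal N}\hat J\le\min\hat J+\epsilon/4$, this proves part 1.

The functions $\phi_g-\mu_3\|L\|^2$ and their empirical versions take values in $[0,1]$. In the finite setting this gives
$$Z_0\le\frac1G\sum_{g\le G_t}Z_g+\frac{G-G_t}G.$$
In the growing setting,
$$Z_0\le\frac1{G_t}\sum_{g\le G_t}Z_g+\sup_{\mathcal L}\Big|\frac1{G_t}\sum_{g\le G_t}\phi_g-J\Big|,$$
and the last term has mean at most $C/\sqrt{G_t}$ by symmetrization and (9). In both cases $\mathbb EZ_0\le C\eta_t$.

On the event (10), we have $J(L)-\min J\le C\epsilon+2Z_0$ and, by Proposition 4, $e_g\le C\epsilon+4Z_g$. Off this event, and for unseen domains, use $0\le h_g\le3$ on $\mathcal B\times\mathcal L$. □

*Proof of Theorem 1.*

*Stability and cost.* The intervals $[\zeta_j,\zeta_j+1]$ have disjoint interiors, and each factor of each target lies in $\mathcal B$ or $\mathcal L$. So each factor in (6) is a $C$-Lipschitz function of the clock. Since $\tau(t)-\tau(t-1)\le Ct^{a-1}$, part 1 follows. Summing the cost in Proposition 5 over $2^j\le\tau(t)$ gives part 4.

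*Global error.* The bounds are trivial for $\tau(t)<4$. Otherwise $\tau(t)\in[2^j,2^{j+1})$ for some $j\ge2$. Then $W_t\in\{W^{j-1},W^j\}$ unless $\zeta_j\in(\tau(t)-1,\tau(t))$, an event of probability at most $4/\tau(t)$. Each expected excess loss at $W_t$ is therefore at most $12/\tau(t)$ plus the sum of those at $W^{j-1}$ and $W^j$. Since $T_{j-1},T_j\in[t^-,t]$, Proposition 5 gives part 2.

*Convergence.* Write $\epsilon_j=2^{-j}$, and let $Z_g^j$ be $Z_g$ at round $T_j$. Since $T_j\ge2^j$, the hypothesis gives $\sum_j\eta_{T_j}/\epsilon_j<\infty$. By Proposition 5 and the Borel–Cantelli lemma, the following hold almost surely:

- $J(L^j)\to\min J$;
- for all large $j$, (10) holds and $Z_0^j\le\epsilon_j/4$.

In the finite setting $n_g(t)^{-1/2}\le G\eta_t$. So for each $g$ we also have $e_g(\Psi_g^j,L^j)\to0$, and $Z_g^j\le\epsilon_j/4$ for all large $j$.

Consider the finite setting. Let $\mathcal S$ be the compact set of globally optimal models with factors in $\mathcal L$ and $\mathcal B$. Every limit point of $(W^j)$ lies in $\mathcal S$. Once all domains have appeared, (5) is a fixed linear functional whose coefficients have a density. The support function of $\mathcal S$ is differentiable almost everywhere. Hence this functional almost surely has a unique maximizer $W^*$ on $\mathcal S$, which depends only on the laws and the $\xi_g$.

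We claim that some admissible tuples converge to $W^*$. At stage $j$, let $L'\in\mathcal N$ be nearest to $L^*$. For large $j$,
$$\tilde J(L')\le J(L^*)+\epsilon_j/4+Z_0^j+C_1\epsilon_j,\qquad\min_{\mathcal N}\tilde J\ge J(L^*)-Z_0^j.$$
So $L'$ meets the first condition in (4). Proposition 4 also gives
$$\hat e_g(\Psi_g^*,L')\le2Z_g^j+\epsilon_j/2\le\epsilon_j.$$
Condition on the tasks and the $\xi_g$, and apply Proposition 2 with $\Psi^\circ=\Psi_g^*$. Except with probability $\epsilon_j$, each list $\mathcal C_g(L')$ contains a point within $\delta_{\epsilon_j}$ of $\Psi_g^*$ that meets the second condition in (4). Borel–Cantelli proves the claim.

Since $W^j$ maximizes (5) over admissible tuples, every limit point of $(W^j)$ has value at least that of $W^*$. By uniqueness, $W^j\to W^*$. As $W_t$ lies between consecutive targets, $W_t\to W^*$.

In the growing setting, let $L^*$ be the almost surely unique maximizer of $\langle\xi_0,\cdot\rangle$ on $\arg\min_{\mathcal L}J$. As above, $L'$ meets the first condition in (4), and the best members of its lists complete an admissible tuple. The second term of (5) has modulus at most $R/G_t\to0$. The same limit argument gives $L_t\to L^*$.

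Finally, in the finite setting, let $s_r$ be the code of the task $f_r$ of round $r$, computed at $W_r$. If that task belongs to domain $g$, then both
$$f_r(\Psi_{g,t}L_ts_r)+\mu_1\|s_r\|_1\quad\text{and}\quad\ell_{f_r}(\Psi_{g,t},L_t)$$
are within $C(\|W_t-W^*\|+\|W_r-W^*\|)$ of $\ell_{f_r}(\Psi_g^*,L^*)$. Average over the tasks of domain $g$ and apply the strong law of large numbers at $W^*$. The surrogate and empirical losses tend to $\phi_g(L^*)$, and so does the expected loss by continuity. □

## 7 Lower Bounds

The rates in Theorem 1 are nearly forced by its stability, even with unlimited computation.

**Theorem 2.** *Let $\nu_0:=\frac{27}4\mu_1\sqrt{\mu_2\mu_3}<1$, and consider one domain with any $p,d,k\ge1$. Suppose a possibly randomized learner satisfies $\mathbb Eh(W_t)-\min h\le r_t$ for all $t$ and for every law on the two tasks $f^0=0$ and $f^1(\theta)=(1-\theta_1)^2$. Then:*

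1. $r_t\ge c/\sqrt t$.
2. *If $r_t\to0$ and $\|W_t-W_{t-1}\|\le\lambda_t$ for a deterministic sequence $\lambda_t\to0$, then $\sum_t\lambda_tr_t=\infty$.*

*Proof.* We use Le Cam's two-point method. Put
$$x=x(W)=\frac2{\mu_1}\max_j|(\Psi L)_{1j}|,\qquad\psi(x)=(1-1/x)_+^2,\qquad\psi(0)=0.$$
Solving (2) gives $\ell_{f^1}=1-\psi(x)$. The two Frobenius penalties sum to at least $4\nu_0x/27$, with equality attainable for each $x$. If $f^1$ has probability $\nu$, the least value of $h-\nu$ at a given $x$ is therefore
$$H(x)-(\nu-\nu_0)\psi(x),\qquad H(x)=\nu_0\big(4x/27-\psi(x)\big).$$
For $x\ge1$ we have $H(x)=\nu_0(x-3)^2(4x-3)/(27x^2)$. Thus $H\ge0$, $H(0)=H(3)=0$, and $H\ge c_1>0$ on $[1/2,5/2]$.

Fix $n$, and let $\nu_\pm=\nu_0\pm\Delta$ with $\Delta=c_2/\sqrt n$. By Pinsker's inequality, a small constant $c_2\le c_1$ ensures that $\nu_\pm\in(0,1)$ and that the two laws of the first $n$ tasks are within total variation $1/2$. Comparing with $x=0$ and $x=3$, the two excess losses satisfy
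$$\mathcal E_-\ge H+\Delta\psi,\qquad\mathcal E_+\ge H+\Delta(4/9-\psi).$$
Both are at least $c_1$ when $x\in[1/2,5/2]$. Let $z=\min\{1,(x-1)_+\}$. Since $\psi(2)=1/4$, we have $\mathcal E_-\ge\Delta z/6$ and $\mathcal E_+\ge\Delta(1-z)/6$. Hence $m_t=\mathbb E_+z(W_t)-\mathbb E_-z(W_t)$ satisfies
$$m_n\le1/2,\qquad1-m_t\le12r_t/\Delta.$$
Taking $t=n$ proves part 1.

For part 2, once $\lambda_t\le1$ we have $|x(W_t)-x(W_{t-1})|\le C(1+\|W_t\|)\lambda_t$. Also $\mathcal E_\pm(W)\ge\min(\mu_2,\mu_3)\|W\|^2-1$, which exceeds $1+\|W\|$ outside a fixed ball. If $W_t$ lies inside that ball and $t$ is large, then $z$ can change only when $x(W_t)\in[1/2,5/2]$. In either case, for large $t$,
$$|z(W_t)-z(W_{t-1})|\le C\lambda_t\mathcal E_\pm(W_t).$$
Neither $C$ nor the threshold on $t$ depends on $n$. So $|m_t-m_{t-1}|\le2C\lambda_tr_t$. Since $m_n\le1/2$ and $m_t\to1$, we get $\sum_{t>n}\lambda_tr_t\ge1/(4C)$ for every large $n$. The series therefore diverges. □

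Consequently, steps of size $O(t^{a-1})$ rule out the rate $t^{-a}/\log^2t$, and steps of size $O(1/t)$ rule out $1/(\log t\,(\log\log t)^2)$. Theorem 1 attains $t^{-a}$ and $1/\log t$, respectively. At $a=1/2$ its rate is optimal up to a constant.

The condition $\nu_0<1$ excludes only trivial weights. By (1), $\sqrt f$ is $1$-Lipschitz. With $x=2\|\Psi\|\|L\|/\mu_1$, this gives $\ell_f\ge f(0)-\psi(x)\ge f(0)-4x/27$. The penalties are at least $4\nu_0x/27$, so for $\nu_0\ge1$ the zero model is optimal under every law.

## 8 Conclusion

For fixed regularization weights, a cross-domain lifelong learner can be stable, run in polynomial time, and converge to a global minimizer. Its dimension-free rates nearly match the single-domain limits imposed by stability and sampling.

These results concern the learner of Section 5, not the original gradient updates. The constants and the degree of the polynomial are large when the weights are small, and we make no claim of practical speed. Whether the degree can be made independent of the weights is left open.
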